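# THE π/4 LAW OF FOURIER PHASE: SHARP LIMITS ON LABEL-INFORMATIVITY FOR KANS AND MLPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Phase-based approaches to OOD generalization suppose that Fourier phase nearly determines the label. We ask how much of a label it can determine, and answer this for Gaussian images with $N$ pixels. For every label that depends on $o(N)$ pixels, however irregularly, the full phase spectrum is asymptotically as informative as a noisy copy of the image with squared correlation $\pi/4$. A balanced binary label of this kind has label-informativity at most $\gamma^\star\approx0.522$. The constant is attained, and $o(N)$ cannot be relaxed. The same ceiling holds for deep KANs and MLPs whose sensitivity is spread over $B$ frequencies, unless their derivative variation (TVD), accumulated along paths, reaches order $\sqrt B$ and their first-layer width reaches order $B$. Both orders are optimal. For convolutional networks with global pooling, $\pi/4$ becomes $(\pi/4)^3$ and the sharp ceiling falls to about $0.268$. The main tool is a dimension-free smoothing inequality for conditioning on phase, proved with the Kadison–Singer theorem.

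## 1 INTRODUCTION

Several domain generalization methods perturb Fourier amplitudes and keep phases, expecting the label to survive. Nonlinearity–Phase–Generalization (NPG) theory (Anonymous) quantifies this expectation by the label-informativity $\gamma=I(Y;\Phi)/H(Y)$ of the phase $\Phi$. It assumes $\gamma\approx1$, analyzes networks on white Gaussian inputs, and recommends nonlinearities with small total variation of the derivative (TVD). Whether these three choices are compatible is not examined. We therefore ask: **how large can $\gamma$ be for a label that is local, or that a small-TVD network computes?**

**What standard arguments miss.** The phase-only version of a Gaussian signal has correlation $\sqrt\pi/2$ with the original. This classical fact concerns linear statistics, whereas $\gamma$ involves a nonlinear label and the best nonlinear decoder. Invariance principles handle nonlinear functions after a noise operator has damped their high-degree part. Conditioning on phase has no evident damping, since it is a projection and fixes functions of arbitrarily high degree.

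**Approach.** We show that it does damp every function of a subspace that is far from all pure sinusoids. The remaining low-degree part is almost affine in each Fourier coefficient. On such functions, averaging out the amplitudes acts like Gaussian noise.

**Contributions.**

1. **An exact asymptotic law** for the information that phase carries about an arbitrary local label, with sharp constant and sharp range (Theorem 1, Proposition 1).
2. **A necessary condition for $\gamma\approx1$** at any width: the linear features defining the label must span an almost pure sinusoid (Proposition 2).
3. **Optimal TVD and width thresholds** for exceeding the ceiling, at any depth (Theorem 3, Proposition 3).
4. **A lower, sharp ceiling** for pooled convolutional labels (Theorem 4).

## 2 PRELIMINARIES

**Background.** *Images and phase.* Let $x\sim\mathcal N(0,I_N)$ on a periodic grid of dimension one or two. A *block* $k$ is a pair of opposite frequencies, $\Pi_k$ projects onto its sine and cosine, and $X_k=\Pi_kx$. At most four blocks (DC and Nyquist) are one-dimensional, and we call them *real*. Every other block is $X_k=r_ku_k$. Here $u_k=(\cos\phi_k,\sin\phi_k)$ is uniform on the circle, $r_k$ has density $re^{-r^2/2}$ on $(0,\infty)$, and all these variables are independent. The phase is $\Phi=(u_k)$, taken over the non-real blocks. Write
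$$f^\Phi=\mathbb E[f(x)\mid\Phi],\qquad \rho=\sqrt\pi/2 .$$
*Replicas* $x^{(1)},x^{(2)},\dots$ are copies of $x$ that share $\Phi$ and are independent given it. Thus $\mathbb E(f^\Phi)^\nu=\mathbb E\prod_{i\le\nu}f(x^{(i)})$. Passing from one replica to another is an amplitude swap with an independent image.

*Hermite expansion.* Let $f=\sum_df_d$ be the expansion by Hermite degree. Set $\mathcal Lf=\sum_d d f_d$ and $T_\varrho f=\sum_d\varrho^df_d$. The operator $\mathcal L_k$ counts the degree in block $k$, so that
$$\langle f,\mathcal L_k(\mathcal L_k-1)\cdots(\mathcal L_k-j+1)f\rangle=\mathbb E|\nabla_k^jf|^2. \tag{1}$$
Here $\nabla_k=\Pi_k\nabla$, and $|\cdot|$ is the Euclidean norm of a vector or tensor. For functions, $\|\cdot\|$ is the $L^2$ norm. $W_1$ is the Wasserstein distance between laws. Constants $c,C>0$ are absolute unless indicated.

**Measures.** *Leverage.* For a subspace $U\subseteq\mathbb R^N$ with orthogonal projection $P$, let
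$$\ell=\max_k\ \max_{v\in U,\,|v|=1}|\Pi_kv|^2 .$$
Any set of $m$ pixels has $\ell\le2m/N$ by Cauchy–Schwarz.

*Excess.* For a binary label with $f(x)=\mathbb P(Y=1\mid x)$, let $\mathcal H$ be a halfspace of Gaussian measure $\mathbb Ef$. Define
$$\Delta_\varrho(f)=\sup\big\{\mathbb E\Psi(f^\Phi)-\mathbb E\Psi(T_\varrho\mathbf 1_{\mathcal H}):\ \Psi\text{ convex and 1-Lipschitz}\big\}.$$
With $H_2$ the binary entropy in bits, $G$ standard normal and $\mathrm{cdf}$ its distribution function, put
$$\gamma(\varrho)=1-\mathbb E\,H_2\Big(\mathrm{cdf}\big(\varrho G/\sqrt{1-\varrho^2}\big)\Big),\qquad\gamma^\star=\gamma(\rho).$$
The function $\gamma(\varrho)$ is strictly increasing.

**Cited results.** We use four published theorems.

**(B)** (Borell, 1985; in this form, Kindler et al., 2015, Theorem 5.1.) If $f$ takes values in $[0,1]$ and $\Psi$ is convex and continuous, then $\mathbb E\Psi(T_\varrho f)\le\mathbb E\Psi(T_\varrho\mathbf 1_{\mathcal H})$. The cited statement is for indicators. The general case follows by applying it to $\mathbf 1\{\mathrm{cdf}(G)\le f(x)\}$ and using Jensen's inequality.

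**(I)** (Mossel et al., 2010, Theorem 3.18, after smoothing the test function.) Let $\mathcal X_k$ be independent centered isotropic vectors whose unit projections have bounded third absolute moments, and let $\mathcal G_k$ be independent standard Gaussian vectors. Let $q$ be affine in each vector, with degree at most $D\ge1$ and variance at most 1. Suppose each *influence*, the sum of the squared coefficients involving one vector, is at most $\tau$. Then $W_1(q(\mathcal X),q(\mathcal G))\le C^D\tau^{1/6}$, where $C$ depends only on the moment bound.

**(S)** (Kyng et al., 2020, Corollary 1.8.) Suppose complex vectors satisfy $\sum_kv_kv_k^*\preceq I$ and $|v_k|^2\le\ell$, and let $t\in[0,1]$. Then some index set $A$ has $\|\sum_{k\in A}v_kv_k^*-t\sum_kv_kv_k^*\|\le2\sqrt\ell$.

**(P)** (Marcus et al., 2015.) For each $\epsilon>0$ there is $R$ such that the indices of any zero-diagonal complex matrix $M$ split into $R$ sets whose principal submatrices have norm at most $\epsilon\|M\|$.

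## 3 THE π/4 LAW AND ITS IMPLICATIONS

We state the main result first and prove it in **Secs. 3.1–3.2**. **Sec. 3.3** determines its range. **Secs. 3.4–3.5** treat networks that read the whole image.

**Theorem 1 (Main theorem).** *If $f\in L^2$ depends on $x$ only through its projection onto a subspace of leverage $\ell$, then*
$$W_1\big(f^\Phi,\ T_\rho f(x)\big)\le C\ell^{\,c}\|f\|. \tag{2}$$
*Consequently, if a label with $M$ classes depends on $x$ only through that projection, then*
$$\Big|I(Y;\Phi)-I\big(Y;\sqrt{\pi/4}\,x+\sqrt{1-\pi/4}\,\xi\big)\Big|\le CM\ell^{\,c}, \tag{3}$$
*where $\xi$ is independent white noise. A binary label of this kind has $\Delta_\rho(f)\le C\ell^{\,c}$.*

The excess controls the quantities of practical interest.

**Lemma 1.** *Let $Y$ be a balanced binary label with $\Delta_\varrho(f)\le\Delta$. Then $\gamma\le\gamma(\varrho)+C\sqrt\Delta$. Every classifier based on $\Phi$ errs with probability at least $\arccos(\varrho)/\pi-\Delta$. An amplitude swap changes the label with probability at least $\arccos(\varrho^2)/\pi-2\Delta$.*

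*Proof.* The quantities $1-\gamma$, the Bayes error and the swap probability are the expectations at $t=f^\Phi$ of the concave functions $H_2(t)$, $\min(t,1-t)$ and $2t(1-t)$. The last two are 1- and 2-Lipschitz, and their halfspace values are given by Sheppard's formula. The first is $\frac12$-Hölder, so sup-convolution approximates it within $C/L$ by a concave $L$-Lipschitz function. Optimize over $L$. □

**Consequences.**

1. Every balanced binary label of $o(N)$ pixels has $\gamma\le\gamma^\star+o(1)$. By (2), the sign of one pixel asymptotically attains all three bounds in Lemma 1.
2. The theorem covers every MLP whose first-layer row space has small leverage, whatever its depth, activations and later weights.
3. It covers amplitude-shifted domains. Filtering $x$ by positive Fourier gains with max/min ratio $\kappa$ leaves $\Phi$ unchanged, and $m$ pixels of the filtered image have leverage at most $2\kappa^2m/N$.
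4. By data processing, the ceiling applies to every feature computed from the phases.

### 3.1 From Phase to Low Degree

**Theorem 2 (Smoothing).** *If $f\in L^2$ depends only on $Px$ and $\ell\le1/1600$, then*
$$\|f^\Phi\|^2\le C\sum_{d\ge0}(1+d)^{-c}\|f_d\|^2 .$$

*Proof idea.* (i) For one Fourier coefficient mixed with Gaussian noise, averaging over its amplitude gains half a derivative, even if the noise is revealed. (ii) A weaker form of this estimate tensorizes. (iii) The Kadison–Singer theorem selects frequencies that carry about a quarter of the variance in every direction of $U$, and the remaining frequencies supply the noise. Appendix A.1 gives the full proof.

### 3.2 From Low Degree to the Gaussian Channel

**Lemma 2.** *If $g$ is a polynomial in $Px$ of degree at most $D$ with $\|g\|\le1$, then*
$$\langle g,\mathcal L_kg\rangle\le\ell D,\qquad\sum_k\langle g,\mathcal L_k(\mathcal L_k-1)g\rangle\le\ell D^2.$$

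*Proof.* The gradient and the columns of the Hessian lie in $U$. Hence $|\Pi_k\nabla g|^2\le\ell|\nabla g|^2$ and
$$\sum_k|\Pi_k\nabla^2g\,\Pi_k|^2\le\ell\sum_k|\nabla^2g\,\Pi_k|^2=\ell|\nabla^2g|^2.$$
Take expectations and use (1). □

*Proof of Theorem 1.* We may assume that $\|f\|=1$ and that $\ell$ is small. Put $D=\lfloor\ell^{-1/4}\rfloor$. Let $q$ be the part of $f_{\le D}$ that has degree at most one in each block and degree zero in the real blocks. By Lemma 2, $\|f_{\le D}-q\|^2\le5\sqrt\ell$, and the influences of $q$ are at most $\sqrt\ell$. Applying Theorem 2 to $f_{>D}$, and using $\|T_\rho f_{>D}\|\le\rho^D$, gives
$$\|f^\Phi-q^\Phi\|+\|T_\rho f-T_\rho q\|\le C\ell^c.$$

The vectors $w_k=\sqrt2\,u_k$ are centered, isotropic and bounded, and $\mathbb E[X_k\mid\Phi]=\rho w_k$. Since $q$ is affine in each block,
$$q^\Phi=q(\rho w),\qquad T_\rho q(x)=q(\rho x).$$
Truncating these at degree $D'$ changes each by at most $\rho^{D'}$ in $L^2$, because their monomials are orthonormal in both ensembles. By (I), the truncations are within $C^{D'}\ell^{1/12}$ in $W_1$. Taking $D'$ to be a small multiple of $\log(1/\ell)$ proves (2).

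For (3), apply (2) to each $f_y=\mathbb P(Y=y\mid x)$. The two posteriors are $f_y^\Phi$ and $T_\rho f_y$, and $t\log t$ is $\frac12$-Hölder on $[0,1]$. The bound on the excess follows from (2) and (B). □

### 3.3 Case Study: Large Patches and Wide Layers

**Proposition 1 (The range $o(N)$ is sharp).** *For each integer $n\ge1$ there is $\eta_n>0$ such that, for all large $N$ divisible by $n$, some balanced label of $N/n$ pixels of $\mathbb Z_N$ has $\gamma\ge\gamma^\star+\eta_n$.*

Although the ceiling rises, it stays below 1 until the leverage approaches 1.

**Proposition 2 (Gap at every width).** *For each $\eta\in(0,1)$ there is $\eta'>0$, independent of $N$ and $U$, such that $\ell\le1-\eta$ implies $\operatorname{Var}f^\Phi\le(1-\eta')\operatorname{Var}f$ for every $L^2$ function $f$ of $Px$. Balanced binary labels of $Px$ then have $\gamma\le1-\eta'$.*

In particular, $\gamma$ is bounded away from 1 on any fixed fraction of the pixels below one half. The fraction one half is sharp. On $\mathbb Z_N$ with $4\mid N$, the cosine of frequency $N/4$ is supported on the even pixels, and the sign of its coefficient is a function of $\Phi$.

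### 3.4 Small TVD or Small Width Implies the Ceiling

A label that reads only a few frequencies can have $\gamma=1$, as the last example shows. For a Lipschitz $f$, we measure how many it reads by the *bandwidth*
$$B=\Big(\sum_k\mathbb E|\nabla_kf|^3\Big)^{-2}.$$
A gradient of order one spread evenly over $n$ blocks has $B\asymp n$.

Consider a feed-forward KAN or MLP, and let $\mathrm{TVD}(\psi)=\int|d\psi'|$. From each nonlinearity of finite TVD, subtract the linear function of slope $\psi'(-\infty)$ and absorb it into the weights, adding skip connections. For ReLU, Softplus and Tanh this changes nothing. Nonlinearity $i$ then has an input weight vector $w_i$, weights $a_{ij}$ from earlier nonlinearities, and an output weight $a_i$. The *path TVD* is
$$V=\sum_{i_1\to\cdots\to i_r}|w_{i_1}|\,|a_{i_2i_1}\cdots a_{i_ri_{r-1}}a_{i_r}|\prod_{j=1}^r\mathrm{TVD}(\psi_{i_j}).$$

**Theorem 3 (TVD and width thresholds).** *Let $f:\mathbb R^N\to[0,1]$ satisfy $\mathbb E|\nabla f|^2\le\Lambda^2$, and suppose one of the following holds.*

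*(a) $f$ is a network with path TVD $V$. Set $K=V$.*

*(b) $f=F(h_1,\dots,h_m)$, where $F$ is $\Lambda$-Lipschitz, $h_j=\sum_n\psi_{jn}(x_n)$, and $\sum_n(\|\psi_{jn}'\|_\infty^2+\|\psi_{jn}''\|_\infty^2)\le1$ for each $j$. Set $K=\sqrt m$.*

*If $\varepsilon=(1+K)/\sqrt B\le1/2$, then $\Delta_\rho(f)\le C_\Lambda/\sqrt{\log(1/\varepsilon)}$.*

Case (b) is a KAN or MLP first layer of width $m$ followed by an arbitrary Lipschitz network.

**Proposition 3 (Both thresholds are sharp).** *For each $\eta>0$ there are $\Lambda$ and a sequence of balanced labels, satisfying both (a) and (b), with $B\to\infty$, $V=O_\eta(\sqrt B)$, $m=O_\eta(B)$ and $\gamma\ge1-\eta$.*

**Take-away.** For fixed $\Lambda$ and large $B$, exceeding $\gamma^\star$ by a fixed amount requires $V\gtrsim\sqrt B$ and $m\gtrsim B$. Since $|\Delta_\rho(f)-\Delta_\rho(g)|\le2\mathbb E|f-g|$, the same requirement applies to a network that only approximates the label well. For broadband labels on Gaussian inputs, small path TVD, high accuracy and $\gamma\approx1$ cannot hold together.

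### 3.5 Global Pooling Lowers the Ceiling

Fix a finite window $\mathcal R$ and a square-integrable map $\psi:\mathbb R^{\mathcal R}\to\mathbb R^m$, such as a stack of convolutional layers. Pool it to obtain
$$h=N^{-1/2}\sum_n\big(\psi(x_{n+\mathcal R})-\mathbb E\psi\big).$$
The covariance $\Sigma$ of $h$ is the same on all sufficiently large grids.

**Theorem 4 (The $(\pi/4)^3$ law).** *Let $f=F(h)$, where $F:\mathbb R^m\to[0,1]$ is fixed and continuous $\mathcal N(0,\Sigma)$-almost everywhere. Then $\Delta_{\rho^3}(f)\to0$ as all sides of the grid grow. The label $\operatorname{sign}\sum_n(x_n^3-3x_n)$ asymptotically attains the three bounds of Lemma 1 with $\varrho=\rho^3$.*

The reason is that shift-invariant features of degrees one and two are the mean and the power spectrum, which are independent of $\Phi$. Phase first enters at the bispectrum.

## 4 RESULTS

Table 1 evaluates the limits above. The values of $\gamma$ come from numerical quadrature of $\gamma(\varrho)$, and the other entries have closed forms. No experiments are reported.

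Table 1: Sharp asymptotic limits for balanced binary labels (rounded).

| Label class | $\varrho^2$ | Largest $\gamma$ | Least phase-only error | Least label change under amplitude swap |
|---|---|---|---|---|
| Local, small TVD or narrow (Thms. 1, 3) | $\pi/4$ | 0.522 | 15.3% | 21.2% |
| Pooled convolutional (Thm. 4) | $(\pi/4)^3$ | 0.268 | 25.5% | 33.9% |

NPG's model term contains the factor $\sqrt{1-\gamma}$. For these two classes, that factor is asymptotically at least $0.69$ and $0.85$, respectively.

## 5 RELATED WORK

**Importance of phase.** Oppenheim & Lim (1981) popularized the amplitude swap. It underlies the augmentations of Chen et al. (2021) and Xu et al. (2021), and Yıldırım (2026) performs it inside trained classifiers. Ni & Huo (2007) give a statistical explanation at the level of the reconstructed signal. The constant $\pi/4$ is the classical loss of a band-pass limiter (Davenport, 1953). The definition of $\gamma$ and the use of TVD come from NPG. To our knowledge, no earlier work determines the information that phase carries about arbitrary nonlinear labels.

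**Recovery from phase.** Under support or sparsity constraints, phases can determine a signal up to scale (Hayes et al., 1980; Jacques & Feuillen, 2020). Gaussian images have no such constraints.

**Gaussian comparison.** Combining (I) with (B) is the method of Mossel et al. (2010), and the optimality of halfspaces for mutual information across a Gaussian channel is due to Kindler et al. (2015). Our contribution is the reduction from phase to that channel. Conditional central limit theorems such as that of Reeves (2017) approximate the whole law of a random projection. Theorem 1 compares the posteriors of one label at a time, and it holds for every subspace of small leverage.

Theorem 2 uses tensorization in the spirit of Witsenhausen (1975), together with the Kadison–Singer theorem of Marcus et al. (2015) in the form (S). Theorem 3 borrows the path norm (Neyshabur et al., 2015) and the idea of controlling a function through the size of its set of gradients (Eldan, 2018).

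## 6 CONCLUSIONS

For local labels on Gaussian images, discarding the amplitudes costs asymptotically as much information as adding white noise at signal-to-noise ratio $\pi/(4-\pi)$. A broadband label escapes the resulting ceiling only if the network computing it has large TVD and large width.

**Scope.** The inputs are Gaussian, as in NPG's analysis of nonlinearities. Statistics that also use amplitudes are not covered.

**Limitations.** We make no claim about the value of $\gamma$ on natural images. The exponent in Theorem 1 is not explicit, because one step uses compactness.

**Future work.** The exact ceiling on a fixed fraction of the pixels remains open between Propositions 1 and 2.

## REFERENCES

Anonymous. Nonlinearity–Phase–Generalization theory: OOD bounds for KANs and MLPs. Under review.

C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70, 1985.

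G. Chen, P. Peng, L. Ma, J. Li, L. Du, and Y. Tian. Amplitude-phase recombination: Rethinking robustness of convolutional neural networks in frequency domain. *ICCV*, 2021.

W. B. Davenport. Signal-to-noise ratios in band-pass limiters. *J. Appl. Phys.*, 24, 1953.

R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 28, 2018.

M. H. Hayes, J. S. Lim, and A. V. Oppenheim. Signal reconstruction from phase or magnitude. *IEEE Trans. ASSP*, 28, 1980.

L. Jacques and T. Feuillen. The importance of phase in complex compressive sensing. arXiv:2001.02529, 2020.

G. Kindler, R. O'Donnell, and D. Witmer. Continuous analogues of the Most Informative Function problem. arXiv:1506.03167, 2015.

R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 2020. arXiv:1901.06731.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015.

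E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.*, 171, 2010.

B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

X. Ni and X. Huo. Statistical interpretation of the importance of phase information in signal and image reconstruction. *Statist. Probab. Lett.*, 77, 2007.

A. V. Oppenheim and J. S. Lim. The importance of phase in signals. *Proc. IEEE*, 69, 1981.

G. Reeves. Conditional central limit theorems for Gaussian projections. *ISIT*, 2017.

H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 28, 1975.

Q. Xu, R. Zhang, Y. Zhang, Y. Wang, and Q. Tian. A Fourier-based framework for domain generalization. *CVPR*, 2021.

A. Yıldırım. The importance of phase in neural representations: An internal Oppenheim–Lim test of image classifiers. arXiv:2606.17037, 2026.

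## A DETAILED PROOFS

### A.1 Theorem 2

**Lemma 3 (One frequency).** *Fix $p\in(0,1)$. Let $X=ru$ and $\xi$ be independent standard Gaussian vectors in $\mathbb R^2$, and let $W=\sqrt p\,X+\sqrt{1-p}\,\xi$. Define $\mathcal Kh=\mathbb E[h(W)\mid u,\xi]$ and $Q=\mathcal K^*\mathcal K$. Then $Q\preceq(1+\mathcal L)^{-c}$ for some $c=c(p)\in(0,1)$.*

*Proof.* Constants in this proof depend on $p$.

**A fixed direction.** Condition on $u$ and use coordinates parallel and perpendicular to it. With $e_d$ the orthonormal Hermite polynomials, write a polynomial $h$ as $\sum_de_d(W_\parallel)h_d(W_\perp)$.

Let $\alpha_j=\mathbb Ee_j(r)$. The density of $r$ relative to the standard Gaussian is $\sqrt{2\pi}\max(r,0)$. This function and its derivative each have squared norm $\pi$, so $\sum_j(j+1)\alpha_j^2=2\pi$. The Hermite addition formula gives
$$m_d(\xi_\parallel):=\mathbb E_r\,e_d(W_\parallel)=\sum_{j\le d}\sqrt{b_{dj}}\,\alpha_je_{d-j}(\xi_\parallel),\qquad b_{dj}=\binom djp^j(1-p)^{d-j}.$$
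Since $\sum_d(d+1)b_{dj}=(j+1)/p^2$, we obtain $\sum_d(d+1)\mathbb Em_d^2=2\pi/p^2$. By Cauchy–Schwarz,
$$(\mathcal Kh)^2\le\Big(\sum_d(d+1)m_d(\xi_\parallel)^2\Big)\Big(\sum_d\frac{h_d(W_\perp)^2}{d+1}\Big).$$
Given $u$, the two factors are independent. Moreover, $W_\perp=\sqrt{1-p}\,\xi_\perp$ has density at most $(1-p)^{-1/2}$ times the standard Gaussian density. Therefore
$$Q\preceq C\,\mathbb E_u(1+\mathcal L_u)^{-1}=C\int_0^1\mathbb E_u\lambda^{\mathcal L_u}\,d\lambda,$$
where $\mathcal L_u$ counts Hermite degree in direction $u$.

**Averaging over directions.** Identify the Hermite polynomials of degree $d$ with their leading terms, and use the basis $z^a\bar z^b$, $a+b=d$, where $z$ is the complex coordinate. The operator $\mathbb E_u\lambda^{\mathcal L_u}$ preserves degree and commutes with rotations, so it is diagonal in this basis.

When $u$ is the real axis, $\lambda^{\mathcal L_u}$ substitutes $(1-\theta)z-\theta\bar z$ for $z$, with $\theta=(1-\lambda)/2$. Its diagonal entries, which do not depend on $u$, are
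$$\sum_j\binom aj\binom bj\theta^{2j}(1-\theta)^{d-2j}=\mathbb P\big(\mathrm{Bin}(a,\theta)=\mathrm{Bin}(b,\theta)\big)\le\frac C{\sqrt{1+d\theta}}.$$
The binomials here are independent, and the inequality bounds the largest atom of the one with at least $d/2$ trials. Integrating over $\lambda$ gives $Q\preceq C(1+\mathcal L)^{-1/2}$. In particular, $Q$ is compact.

**Removing the constant.** Suppose $\|\mathcal Kh\|=\|h\|$. Then $h(W)=h(W')$ almost surely, where $W'$ is obtained by resampling $r$. The difference $W'-W$ has an almost everywhere positive density on $\mathbb R^2$. So does $W$ given that difference, because of $\xi$. Hence $h$ is constant.

By compactness, $Q\preceq(1-\eta)I$ on mean-zero functions for some $\eta>0$. On that subspace, operator monotonicity of $t\mapsto t^s$ for $0<s<1$ gives
$$Q\preceq(1-\eta)^{1-s}Q^s\preceq(1-\eta)^{1-s}C^s(1+\mathcal L)^{-s/2}.$$
The prefactor is at most 1 for small $s$. Both $Q$ and $(1+\mathcal L)^{-s/2}$ fix constants. □

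**Lemma 4 (Many frequencies).** *Let $A$ be a set of non-real blocks, let $\Pi_A=\sum_{k\in A}\Pi_k$, and suppose $S_A=P\Pi_AP\preceq pI$ on $U$. Take $c=c(p)$ from Lemma 3. Let $\lambda=e^{-\Gamma}$ with $\Gamma\sim\mathrm{Gamma}(c,1)$, so that $\mathbb E\lambda^n=(1+n)^{-c}$. For $f\in L^2$ depending only on $Px$, identify each $f_d$ isometrically with a symmetric tensor on $U$. Then*
$$\|f^\Phi\|^2\le\mathbb E_\lambda\sum_d\langle f_d,M_\lambda^{\otimes d}f_d\rangle,\qquad M_\lambda=I-(1-\lambda)S_A/p. \tag{4}$$

*Proof.* The vector $P(I-\Pi_A)x$ has covariance $I-S_A$. On an enlarged probability space, write it as $\sqrt{(1-p)/p}\,P\xi+y$. Here $\xi$ is standard Gaussian on the range of $\Pi_A$, and $y\sim\mathcal N(0,I-S_A/p)$ is independent of $\xi$. We can do this with $(\xi,y,(I-\Pi_A)x)$ independent of $\Pi_Ax$. Then
$$Px=p^{-1/2}PW+y,\qquad W=\sqrt p\,\Pi_Ax+\sqrt{1-p}\,\xi,$$
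so $f=F(W,y)$ for some function $F$.

Reveal everything except the amplitudes in $A$. This refines $\Phi$, so it can only increase the norm of the conditional expectation, which becomes $\mathcal K^{\otimes A}F(\cdot,y)$. Tensor products preserve the order of positive operators, and $\prod_k(1+n_k)\ge1+\sum_kn_k$. Hence Lemma 3 gives
$$\|f^\Phi\|^2\le\langle F,Q^{\otimes A}F\rangle\le\langle F,(1+\mathcal L_W)^{-c}F\rangle=\mathbb E_\lambda\langle F,\lambda^{\mathcal L_W}F\rangle,$$
where $\mathcal L_W$ counts degree in $W$. The last inner product is the expected product of $f$ at two standard Gaussian vectors of $U$ with cross-covariance $M_\lambda$. This is the right side of (4). □

*Proof of Theorem 2.* Choose a unit complex exponential $\chi_k$ in each non-real block and put $v_k=P\chi_k$. Then $|v_k|^2\le\ell$ and $P\Pi_kP=v_kv_k^*+\overline{v_kv_k^*}$. Apply (S) with $t=1/4$ and add the complex conjugate estimate. The real blocks contribute an operator of norm at most $4\ell$ to the identity on $U$, so
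$$\|S_A-I/4\|\le4\sqrt\ell+\ell\le1/8.$$
Lemma 4 therefore applies with $p=1/2$, and $0\preceq M_\lambda\preceq\frac{3+\lambda}4I$. Finally, Jensen's inequality gives
$$\mathbb E\Big(\frac{3+\lambda}4\Big)^d=\mathbb E\big(1+\mathrm{Bin}(d,\tfrac14)\big)^{-c}\le\Big(\frac4{d+1}\Big)^c.\qquad\square$$

### A.2 Proposition 1

Let $N=nM$, and let $c_k=r_k\cos\phi_k$ be the normalized cosine coefficients. For $1\le j<M/2$, put
$$Z_j=\sqrt{2/M}\sum_{a=0}^{M-1}x_{na}\cos(2\pi ja/M)=n^{-1/2}\sum_{k\equiv j\ (\mathrm{mod}\ M)}c_k.$$
These variables depend on $N/n$ pixels, and they use disjoint sets of $n$ blocks. Let $g(z)=z+t(z^3-3z)$. The label $Y=\operatorname{sign}\sum_jg(Z_j)$ is balanced because $g$ is odd.

For any fixed number of replicas, the normalized sums converge to Gaussians with common correlation
$$\varrho_t^2=\|\mathbb E[g(Z_1)\mid\Phi]\|^2/\|g(Z_1)\|^2 .$$
All moments of the posterior thus converge to those of $T_{\varrho_t}\mathbf 1_{\mathcal H}$, and so $\gamma\to\gamma(\varrho_t)$.

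We have $\varrho_0=\rho$. Also $\mathbb E[Z_1^3-3Z_1\mid X_k]=n^{-3/2}(c_k^3-3c_k)$ for each block in $Z_1$, and $\mathbb Er^3=3\mathbb Er=3\sqrt{\pi/2}$. Therefore
$$\frac{d\varrho_t^2}{dt}\Big|_{t=0}=\frac{2\,\mathbb Er}n\Big(\frac38\mathbb Er^3-\frac32\mathbb Er\Big)=-\frac{3\pi}{8n}.$$
A small negative $t$ gives $\varrho_t>\rho$. □

### A.3 Proposition 2

In the basis $(\chi_k),(\bar\chi_k)$, the compression of $P$ to the non-real blocks is a $2\times2$ array of matrices. Their diagonals together form $\bigoplus_k\Pi_kP\Pi_k$, which has norm at most $1-\eta$. Remove the diagonals, apply (P) with $\epsilon=\eta/8$ to each of the four matrices, and take the common refinement. This gives a partition $A_1,\dots,A_R$, with $R=R(\eta)$, such that
$$\|S_{A_j}\|=\|\Pi_{A_j}P\Pi_{A_j}\|\le p:=1-\eta/2.$$
For $d\ge1$ we have $M_\lambda^{\otimes d}\preceq M_\lambda\otimes I$. Hence (4) gives
$$\operatorname{Var}f-\operatorname{Var}f^\Phi\ge(1-2^{-c(p)})\sum_{d\ge1}\langle f_d,(S_{A_j}\otimes I)f_d\rangle .$$
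The same inequality holds for the set $A_0$ of real blocks. Indeed, they are independent of $\Phi$, and averaging them out gives (4) with $I-S_{A_0}$ in place of $M_\lambda$.

Sum over $j=0,\dots,R$ and use $\sum_jS_{A_j}=I$. This proves the variance bound with $\eta'=(1-2^{-c(p)})/(R+1)$. For a balanced label, $H_2(t)\ge4t(1-t)$ and $\operatorname{Var}f\le1/4$ give $H(Y\mid\Phi)\ge1-4\operatorname{Var}f^\Phi\ge\eta'$. □

### A.4 Theorem 3

Constants may depend on $\Lambda$, and we may assume that $\varepsilon$ is small.

**Third derivatives within a block.** Let $\sigma=\varepsilon^{1/12}$, $\lambda=\sqrt{1-\sigma^2}$ and $g=T_\lambda f$. Then $\|f-g\|^2\le(1-\lambda)\mathbb E|\nabla f|^2\le\sigma^2\Lambda^2$. Let $z$ be standard Gaussian and $Z_k=\Pi_kz$. For a non-real block, Gaussian integration by parts gives
$$t_k(x):=\nabla_k^3g(x)=\lambda^3\sigma^{-2}\,\mathbb E_z\big[(Z_k\otimes Z_k-\Pi_k)\otimes\nabla_kf(\lambda x+\sigma z)\big].$$
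By Hölder's inequality,
$$\sum_k\mathbb E|t_k|^3\le C\sigma^{-6}B^{-1/2}. \tag{5}$$

We claim that for every $x$,
$$\sum_k|t_k(x)|\le C\sigma^{-2}K. \tag{6}$$
Fix $x$. Let $\tau_k=t_k/|t_k|$, or zero if $t_k=0$. Contracting two indices, define the random vector
$$a(z)=\sum_k\tau_k[Z_k\otimes Z_k-\Pi_k].$$
Its summands are independent, centered, and lie in orthogonal blocks, so $\operatorname{Cov}a\preceq2I$. The left side of (6) equals $\lambda^3\sigma^{-2}\,\mathbb E\langle a,\nabla f(\lambda x+\sigma z)\rangle$.

**Case (a).** After its linear part is removed, each nonlinearity has slope bounded by its TVD. Expanding along paths gives $\nabla f=w_0+\sum_i\theta_iw_i/|w_i|$ almost everywhere, where $w_0$ is constant and $\sum_i\sup|\theta_i|\le V$. Since $\mathbb Ea=0$, we get $\mathbb E\langle a,\nabla f\rangle\le\sqrt2\,V$.

**Case (b).** Here $|\langle a,\nabla f\rangle|\le\Lambda(\sum_j\langle a,\nabla h_j\rangle^2)^{1/2}$. It suffices to show $\mathbb E\langle a,v\rangle^2\le C$ for $v_n(z)=\psi_{jn}'(\lambda x_n+\sigma z_n)$. Choose $b_n$ with $|v_n|,|\partial_nv_n|\le b_n$ and $\sum_nb_n^2\le1$.

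For the mean, let $\delta_n$ be the unit vector at pixel $n$, so that $|\Pi_k\delta_n|^2=2/N$. Then
$$\big|\mathbb E[a_n\mid z_n]\big|=|z_n^2-1|\,\Big|\sum_k\tau_k[(\Pi_k\delta_n)^{\otimes3}]\Big|\le|z_n^2-1|\sqrt{2/N}.$$
Thus $|\mathbb E\langle a,v\rangle|\le CN^{-1/2}\sum_nb_n\le C$.

For the variance, the Gaussian Poincaré inequality gives
$$\operatorname{Var}\langle a,v\rangle\le2\sum_nb_n^2\,\mathbb Ea_n^2+8\sum_k\mathbb E|Z_k|^2|\Pi_kv|^2.$$
The first term is at most 4. For the second, integration by parts gives $\mathbb E\,G^2\varphi(G)^2\le2\mathbb E\varphi^2+4\mathbb E(\varphi')^2$. Applying this in each coordinate of $Z_k$ bounds the sum over $k$ by $4\mathbb E|v|^2+4\mathbb E|\nabla v|^2\le8$. This proves (6).

**Reduction to degree two in each block.** By (5), (6) and Cauchy–Schwarz,
$$\sum_k\mathbb E|t_k|^2\le C\sigma^{-4}\sqrt\varepsilon=C\varepsilon^{1/6}.$$
By (1), this bounds the squared norm of the part of $g$ having degree at least three in some non-real block. Also $\mathbb E|\nabla_kf|^2\le B^{-1/3}\le\varepsilon^{2/3}$ for every block.

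Let $q$ be the part of $f$ that has total degree at most $D$, degree at most two in each block, and degree zero in the real blocks. The estimates above give
$$\|f-q\|\le C(\varepsilon^{1/12}+D^{-1/2}).$$
View $q$ as a polynomial that is affine in each of the isotropic vectors
$$\mathcal X_k=\big(r\cos\phi,\ r\sin\phi,\ \tfrac12r^2\cos2\phi,\ \tfrac12r^2\sin2\phi,\ \tfrac12(r^2-2)\big),$$
where $r=r_k$ and $\phi=\phi_k$. Its influences are at most $\varepsilon^{2/3}$. Moreover, $\mathbb E[\mathcal X_k\mid\Phi]=J\mathcal W_k$, where
$$\mathcal W_k=\sqrt2\,(\cos\phi,\sin\phi,\cos2\phi,\sin2\phi,\cos3\phi),\qquad J=\operatorname{diag}(\rho,\rho,2^{-1/2},2^{-1/2},0).$$
The vectors $\mathcal W_k$ are centered and isotropic, and $q^\Phi=q(J\mathcal W)$.

**Gaussian comparison.** Put $\zeta=C(\varepsilon^{1/12}+D^{-1/2})+C^D\varepsilon^{1/9}$. By (I), $W_1(f^\Phi,q(J\mathcal G))\le\zeta$. Applying (I) to $q(\mathcal X)$, with distance to $[0,1]$ as the test function, gives $\mathbb E|q(\mathcal G)-\tilde q(\mathcal G)|\le\zeta$, where $\tilde q$ is $q$ clipped to $[0,1]$.

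Let $T_J$ be the Gaussian noise operator with coordinatewise correlations $J$. Then $q(J\mathcal G)=T_Jq(\mathcal G)$, and this is within $\zeta$ in $L^1$ of
$$T_J\tilde q=T_\rho\big(T_{J/\rho}\,\tilde q\big).$$
Because $2^{-1/2}<\rho$, the operator $T_{J/\rho}$ is Markov. Thus $T_{J/\rho}\tilde q$ takes values in $[0,1]$, and its mean is within $\zeta$ of $\mathbb Ef$. Apply (B), noting that changing the measure of a halfspace by $\zeta$ changes $T_\rho\mathbf 1_{\mathcal H}$ by $\zeta$ in $L^1$. This gives $\Delta_\rho(f)\le3\zeta$. Take $D$ to be a small multiple of $\log(1/\varepsilon)$. □

### A.5 Proposition 3

Let $s(t)=\max(-1,\min(1,Rt))$, which has TVD $2R$. Take normalized cosine coefficients $c_1,\dots,c_n$ from distinct non-real blocks, and set
$$f=\tfrac12+\tfrac12\,s\Big(n^{-1/2}\sum_{k\le n}s(c_k)\Big).$$
The label is balanced, $V=2R^2\sqrt n$, $m=n$, and $\Lambda=R^2$ is admissible. For $k\le n$, the norm $|\nabla_kf|$ is either $0$ or $R^2/(2\sqrt n)$. By the central limit theorem, the second value has probability at least $c_R>0$ for large $n$. Hence $B\asymp_Rn$.

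The argument of the outer $s$ is within $C/\sqrt R$ in $L^2$ of $Z=n^{-1/2}\sum_k\operatorname{sign}c_k$, which is a function of $\Phi$. Since $\mathbb P(|Z|\le R^{-1/4})\le CR^{-1/4}+o(1)$, the label differs from $\mathbf 1\{Z>0\}$ with probability at most $CR^{-1/4}+o(1)$. For large $R$ and $n$, Fano's inequality gives $\gamma\ge1-\eta$. □

### A.6 Theorem 4

We first find the joint limit of $h$ over finitely many replicas. Each summand of $h$ is independent of all but boundedly many others. Truncating the Hermite expansion of $\psi$ therefore changes $h$ by a uniformly small amount in $L^2$. For this step we may assume that $\psi$ is a polynomial.

**Fourier form.** Let $\hat x$ be the unitary DFT. The degree-$d$ part of $h$ is
$$h_d=N^{-(d-1)/2}\sum_{\omega_1+\dots+\omega_d=0}\beta_d(\omega)\,{:}\hat x_{\omega_1}\cdots\hat x_{\omega_d}{:}\,,$$
with bounded coefficients $\beta_d$, where the colons denote the Wick product. Let $\Sigma_d=\operatorname{Cov}h_d$.

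The term $h_1$ is a multiple of the DC coefficient, which is independent across replicas and independent of all other blocks. Up to $O(N^{-1/2})$ in $L^2$, the term $h_2$ is a linear combination of the variables $r_k^2-2$ with coefficients $O(N^{-1/2})$.

For $d\ge3$, only $O(N^{d-2})$ tuples contain a prescribed frequency or satisfy $\omega_i=\pm\omega_j$ for some $i\ne j$. Hence $h_d$ is within $O(N^{-1/2})$ of a polynomial in the non-real blocks that is affine in each block and has influences $O(1/N)$.

**Replica limit.** In block $k$, collect the variables $X_k^{(i)}$ and $(r_k^{(i)})^2-2$ of all replicas into one vector. For $i\ne j$, the cross-covariance of $X_k^{(i)}$ and $X_k^{(j)}$ is $\rho^2I$. The amplitude variables are uncorrelated with each other and with all the $X_k^{(j)}$.

Whiten this vector and apply (I) to each fixed linear combination of the coordinates of the $h(x^{(i)})-h_1(x^{(i)})$. We may thus replace the vector by a Gaussian one with the same covariance. After this replacement, the terms $h_2$ are independent Gaussians. The terms with $d\ge3$ are, up to $o(1)$, evaluated on white noises with pairwise correlation $\rho^2$. The central limit theorem for finite-range dependent fields gives
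$$\big(h(x^{(i)})\big)_i\ \Rightarrow\ (S+Z_i)_i,\qquad\operatorname{Cov}S=\sum_{d\ge3}\rho^{2d}\Sigma_d\preceq\rho^6\Sigma .$$
Here $S,Z_1,Z_2,\dots$ are independent centered Gaussians with $\operatorname{Cov}(S+Z_i)=\Sigma$. Letting the truncation degree grow extends this to all $\psi\in L^2$.

**Conclusion.** By the continuity assumption on $F$, every moment of $f^\Phi$ converges to the corresponding moment of $\mathbb E[F(S+Z_1)\mid S]$. These variables lie in $[0,1]$, so the convergence also holds in $W_1$.

Split $Z_1=S'+Z'$ into independent Gaussians with $\operatorname{Cov}(S+S')=\rho^6\Sigma$. By Jensen's inequality, revealing $S'$ can only increase the expectation of a convex function of the posterior. The posterior then has the law of $T_{\rho^3}(F\circ\Sigma^{1/2})$. Now (B) gives $\Delta_{\rho^3}(f)\to0$.

For $\psi(t)=t^3-3t$ and $F=\mathbf 1_{(0,\infty)}$, we have $\operatorname{Cov}S=\rho^6\Sigma$, and the limiting posterior is exactly that of a halfspace. □
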